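\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\MinWD}{\ensuremath{\mathsf{MinWD}}}
\newcommand{\MaxMin}{\ensuremath{\mathsf{MaxMinUCB}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bI}{\mathbf{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Robustness for\\ Bandit Learning with Imperfect Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
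\maketitle

\begin{abstract}
A contextual bandit often has to act on a prediction of its context. For this
setting, Yang and Ren (2021) proved that the regret of their algorithm \MinWD{}
exceeds the optimal worst-case regret by a sublinear amount, provided that the
played context-arm pairs keep returning to every cell of a cover. Their proof
splits time into interleaved subsequences, matches unplayed pairs to played ones,
and passes through a finite, a continuous and a kernel case. We replace this
construction by one elementary inequality: after $m$ observations near a point,
its confidence width is at most $(\lambda+m)^{-1/2}$ plus a Lipschitz term.
Summing over time proves the theorem with its original constants, and removes the
effective dimension and a logarithmic factor from the $T^{3/4}$ term. The
companion reward bound and both guarantees for \MaxMin{} follow in a few lines.
\end{abstract}

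\section{Introduction}

Contextual bandits model repeated decisions that depend on side information, such
as choosing an article for a reader \citep{li2010} or a datacenter for a workload.
In the second example the side information arrives too late: the workload can be
forecast, but it is measured only after the datacenter has been chosen.

\citet{yang2021} model this by showing the agent a ball that contains the true
context, and revealing the context after the arm is played. They give two
algorithms, \MaxMin{} for the worst-case reward and \MinWD{} for the worst-case
regret. Their main theorem (Theorem~6 there) bounds the regret of \MinWD{} by the
sum of the optimal worst-case regrets plus a sublinear term.

The difficulty is that \MinWD{} consults confidence widths at context-arm pairs
that it never plays, while the usual elliptical potential argument controls only
the played pairs. Yang and Ren assume that play returns regularly to each cell of
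a cover, and use this to bring the unplayed pairs within reach of the potential
argument. They divide the rounds into about $\sqrt T$ interleaved groups, match
each unplayed pair with a nearby played one, compare the design operator with an
auxiliary operator for each group, and define an effective dimension from the
groups. This is carried out in their Lemmas~7 and~8 and Proposition~5.

We show that the unplayed pairs need no potential argument. The width at a point
is the value there of a function whose squared values on the data sum to at most
one. That function is Lipschitz, so it cannot be large at a point with many
observations nearby. This bounds the width at \emph{every} point in \emph{every}
round, and all that remains is to sum $t^{-1/2}$.

The proof of the main theorem is Appendix~\ref{app:minwd}, together with the two
standard estimates proved in Appendix~\ref{app:est}. The only external result we
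use is the self-normalized martingale inequality, on which the original proof also
rests. Our results are numbered to match their counterparts in \citet{yang2021}.

\section{Related Work}

\textbf{Contextual bandits.}
Confidence ellipsoids and the elliptical potential are standard for linear bandits
\citep{abbasi2011} and kernel bandits \citep{srinivas2010,valko2013}. The Hilbert
space form of the self-normalized inequality is due to \citet{abbasi2012}, and
\citet{whitehouse2023} give another derivation. Lemmas~\ref{lem:conc}
and~\ref{lem:played} and their proofs come from this literature.

\medskip\noindent
\textbf{Robustness and imperfect context.}
\citet{bogunovic2018} optimize a worst-case value under input perturbations.
\citet{kirschner2019} give the agent a distribution over contexts, and
\citet{guo2024} give it a noisy context with known or estimated error variance.
The model, algorithms and target theorem considered here are those of
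\citet{yang2021}, and we know of no other proof of that theorem.
Theorem~\ref{thm:maxmin} and Lemma~\ref{lem:round} condense their optimism
arguments.

\medskip\noindent
\textbf{Local bounds on posterior variance.}
The closest precedent for our main step is \citet{shekhar2018}, who bound a
Gaussian process posterior variance through the number of samples in a ball and
the radius of the ball. \citet{lederer2019} give such a bound for Lipschitz
kernels. Viewing a posterior standard deviation as a worst case over RKHS
functions is also classical; see \citet{kanagawa2025}.
Proposition~\ref{prop:width} is a bound of this known kind, and we prove it
directly. Our contribution is to show that it replaces the whole grouping
construction and yields a sharper theorem.

\section{Problem Formulation}

Let $\Phi=\mathcal X\times\cA\subseteq\mathbb R^d$ be the set of context-arm
pairs. In round $t$ the agent sees a prediction $\hat x_t$ and plays an arm $a_t$.
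It then observes the true context $x_t$ and the reward $y_t=f(z_t)+n_t$, where
$z_t=(x_t,a_t)$. The mean reward is $f(z)=\ip{\theta}{\phi(z)}$, where $\phi$ is
the feature map of a kernel $k$ with RKHS $\mathcal H$. We take $\mathcal H$
separable, which is automatic when $\phi$ is continuous. The noise is
$b$-sub-Gaussian given the history $\cF_{t-1}$, which includes $z_t$:
\[
\mathbb E[e^{\sigma n_t}\mid\cF_{t-1}]\le e^{\sigma^2b^2/2}
\qquad\text{for all }\sigma\in\mathbb R .
\]
Write $r(x,a)=\max_{a'}f(x,a')-f(x,a)$. The cumulative reward and regret are
$F_T=\sum_{t=1}^Tf(z_t)$ and $R_T=\sum_{t=1}^Tr(z_t)$. As in \citet{yang2021},
maxima and minima are assumed to be attained.

\subsection{Context Imperfectness}

The prediction error is at most a budget $\Delta$. Thus $x_t$ is an otherwise
arbitrary point of
\[
\cB_t=\{x\in\mathcal X:\|x-\hat x_t\|\le\Delta\}.
\]
We use only that $x_t\in\cB_t$, so the budget may also vary with $t$.

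\subsection{Reward Estimation}

Put $\phi_i=\phi(z_i)$, $\bV_t=\lambda\bI+\sum_{i\le t}\phi_i\phi_i^\top$, and
$\|v\|_{\mathbf M}^2=\ip{v}{\mathbf Mv}$. Kernel ridge regression gives the
estimate and the confidence width
\[
\hat f_t(z)=\Big\langle \bV_{t-1}^{-1}\sum_{i<t}y_i\phi_i,\ \phi(z)\Big\rangle,
\qquad s_t(z)=\|\phi(z)\|_{\bV_{t-1}^{-1}} .
\]
Let $\bK_t$ be the Gram matrix of $z_1,\dots,z_{t-1}$, and let
$\mathbf k_t(z)=(k(z,z_i))_{i<t}$. By the Woodbury identity,
\begin{equation}\label{eq:kernel}
\lambda s_t^2(z)=k(z,z)-\mathbf k_t(z)^\top(\bK_t+\lambda\bI)^{-1}\mathbf k_t(z).
\end{equation}

We work under the normalization
\begin{equation}\label{eq:norm}
\|\theta\|\le B,\qquad \|\phi(z)\|\le1,\qquad \lambda\ge1 .
\end{equation}
All three conditions belong to the original analysis, where they appear in the
proofs of Lemmas~1, 7 and~2, respectively. Appendix~\ref{app:small} goes on to
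treat $\lambda<1$.

\begin{definition}
Fix $\delta\in(0,1)$. Let $\gamma_t=\log\det(\bI+\bK_t/\lambda)$, with
$\gamma_1=0$, and let $h_t=\sqrt\lambda B+b\sqrt{\gamma_t-2\log\delta}$. The upper
confidence bound is $U_t=\hat f_t+h_ts_t$.
\end{definition}

The next two lemmas hold for any arm selection rule.

\begin{lemma}[Concentration]\label{lem:conc}
On an event $\cE$ of probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
f(z)\le U_t(z)\le f(z)+2h_ts_t(z)\qquad\text{for all }t\ge1\text{ and }z\in\Phi .
\end{equation}
\end{lemma}

\begin{lemma}[Widths at played pairs]\label{lem:played}
The sequence $h_t$ is nondecreasing, and
\[
\sum_{t=1}^Ts_t(z_t)\le\sqrt{2T\gamma_{T+1}},\qquad
\gamma_{T+1}\le\bar d\log\Big(1+\frac{T}{\bar d\lambda}\Big),
\]
where $\bar d$ is the rank of the Gram matrix of the $T$ played pairs.
\end{lemma}

\section{Robustness Objectives}

Both objectives of \citet{yang2021} compare the agent with an oracle that knows
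$f$ and $\cB_t$.

\subsection{Type-I Robustness}

The largest reward that the oracle can guarantee in round $t$ is
\[
MF_t=\max_{a\in\cA}\min_{x\in\cB_t}f(x,a).
\]
A strategy is \emph{Type-I robust} if $F_T\ge\sum_{t=1}^TMF_t-o(T)$.

\subsection{Type-II Robustness}

The smallest regret that the oracle can guarantee in round $t$ is
\[
MR_t=\min_{a\in\cA}\max_{x\in\cB_t}r(x,a).
\]
A strategy is \emph{Type-II robust} if $R_T\le\sum_{t=1}^TMR_t+o(T)$.

\section{Robust Bandit Arm Selection}

Each algorithm solves one of the oracle's problems with $U_t$ in place of $f$. We
state the guarantees here and prove them in the appendices.

\subsection{\MaxMin: Maximize Minimum UCB}

\subsubsection*{Algorithm}
\MaxMin{} plays $a_t\in\arg\max_{a\in\cA}\min_{x\in\cB_t}U_t(x,a)$.

\subsubsection*{Analysis}
Only the widths at played pairs enter this analysis.

\begin{theorem}\label{thm:maxmin}
On $\cE$, \MaxMin{} satisfies
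$F_T\ge\sum_{t=1}^TMF_t-2h_T\sqrt{2T\gamma_{T+1}}$.
\end{theorem}

\begin{corollary}\label{cor:maxmin}
Let $\overline{MR}_t=\max_{x\in\cB_t,\,a\in\cA}f(x,a)-MF_t$. On $\cE$, \MaxMin{}
satisfies $R_T\le\sum_{t=1}^T\overline{MR}_t+2h_T\sqrt{2T\gamma_{T+1}}$.
\end{corollary}

The original forms follow on bounding $\gamma_{T+1}$ by Lemma~\ref{lem:played}.

\subsection{\MinWD: Minimize Worst-case Degradation}

\subsubsection*{Algorithm}
Define the degradation $D_t(x,a)=\max_{a'}U_t(x,a')-U_t(x,a)$. \MinWD{} plays
\[
a_t\in\arg\min_{a\in\cA}\max_{x\in\cB_t}D_t(x,a).
\]

\subsubsection*{Analysis}
Let $\bar s_t=\sup_{z\in\Phi}s_t(z)$ be the largest width in round $t$.

\begin{lemma}\label{lem:round}
On $\cE$, \MinWD{} satisfies
$r(z_t)\le MR_t+2h_t\big(\bar s_t+s_t(z_t)\big)$ for every $t$.
\end{lemma}

To control $\bar s_t$ we use the two hypotheses of the original theorem. The first
is that $\|\phi(z)-\phi(z')\|\le L_\phi\|z-z'\|_2$ on $\Phi$. The second is a
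recurrence condition, of which we need only the following consequence.

\begin{definition}\label{def:rec}
Let $\epsilon>0$, let $N\ge1$ be an integer, and put
$m_t=\lfloor(t-1)/N\rfloor$. A run is \emph{$(\epsilon,N)$-recurrent} if $\Phi$ is
covered by Euclidean balls of radius $\epsilon$, called cells, such that for every
$t\le T$ each cell contains $z_i$ for at least $m_t$ indices $i<t$.
\end{definition}

Yang and Ren require that, with $N=\lceil\kappa/\epsilon^d\rceil$, every cell is
visited by round $N$ and successive visits are at most $N$ rounds
apart.\footnote{Their Proposition~5 asks for a visit at a time $t'$ with
$t\le t'<t+N$ after a visit at time $t$. A later visit is meant, as their Remark~3
explains.} The $j$th visit then occurs by round $jN$, so the run is
$(\epsilon,N)$-recurrent. Their proof invokes this condition at the scale
\begin{equation}\label{eq:scale}
\epsilon=\kappa^{1/d}\,T^{-1/(2d)},\qquad N=\lceil\sqrt T\,\rceil .
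\end{equation}

\begin{proposition}[Uniform width bound]\label{prop:width}
If $\phi$ is $L_\phi$-Lipschitz and the run is $(\epsilon,N)$-recurrent, then for
every $t\le T$,
\[
\bar s_t\le\frac1{\sqrt{\lambda+m_t}}+\frac{2L_\phi\epsilon}{\sqrt\lambda}.
\]
\end{proposition}

Summing Lemma~\ref{lem:round} over $t$ now gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\phi$ be $L_\phi$-Lipschitz. On $\cE$, and hence with probability at least
$1-\delta$, the following holds. If the run of \MinWD{} is
$(\epsilon,N)$-recurrent, then $R_T\le\sum_{t=1}^TMR_t+G_T$, where
\begin{equation}\label{eq:sharp}
G_T=2h_T\left(\min\Big\{2\sqrt{NT},\frac T{\sqrt\lambda}\Big\}
+\frac{2L_\phi\epsilon T}{\sqrt\lambda}+\sqrt{2T\gamma_{T+1}}\right).
\end{equation}
At the scale \eqref{eq:scale}, for every $T\ge1$ and every $\tilde d\ge1$,
\begin{equation}\label{eq:orig}
\begin{split}
G_T\le{}&2h_TT^{\frac34}
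\sqrt{4\tilde d\log\Big(1+\frac T{\tilde d\lambda}\Big)+\frac1\lambda}
+4\sqrt{\frac2\lambda}\,L_\phi\kappa^{\frac1d}h_TT^{1-\frac1{2d}}\\
&+2h_T\sqrt{2T\bar d\log\Big(1+\frac T{\bar d\lambda}\Big)} .
\end{split}
\end{equation}
\end{theorem}

\begin{remark}
The right side of \eqref{eq:orig} is exactly the excess term in Theorem~6 of
\citet{yang2021}. Their effective dimension $\tilde d$ is the rank of one of their
auxiliary Gram matrices. Since \eqref{eq:orig} holds for every $\tilde d\ge1$, we
never need to construct it. The bound \eqref{eq:sharp} involves no rank, and at
the scale \eqref{eq:scale} it gives Type-II robustness whenever $\gamma_T$ is
polylogarithmic in $T$.
\end{remark}

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main},
$F_T\ge\sum_{t=1}^T(MF_t-MR_t)-G_T$.
\end{corollary}

\begin{remark}
Recurrence at one fixed coarse scale would not suffice, so the condition has to be
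read with $\epsilon$ shrinking, as in \eqref{eq:scale}. Take
$\mathcal X=\{0,1\}$, $\cA=\{1,2\}$, $x_t=\hat x_t=0$, $\Delta=B=\lambda=1$ and
$b=0$. With $e_1,e_2,e_3$ orthonormal, let $\theta=e_1$ and
\[
\phi(0,1)=e_1/2,\quad\phi(0,2)=e_2/2,\quad\phi(1,1)=0,\quad\phi(1,2)=e_3 .
\]
Arm~1 is optimal in both contexts, so $MR_t=0$. Until arm~1 is played we have
$U_t=s_t$, and the worst-case degradation is $1$ for arm~1 and at most $1/2$ for
arm~2. Thus \MinWD{} always plays arm~2 and $R_T=T/2$, although a single cell of
radius $\sqrt2$ covers $\Phi$ and is visited in every round.
\end{remark}

\subsection{Summary of Main Results}

Table~\ref{tab:summary} compares the two bounds for \MinWD{} term by term.

\begin{table}[ht]
\centering
\caption{Terms in the excess regret of \MinWD{} at the scale \eqref{eq:scale},
divided by $2h_T$.}
\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.6}
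\begin{tabular}{|l|c|c|}
\hline
\textbf{Term}&\textbf{Yang and Ren}&\textbf{Theorem~\ref{thm:main}}\\
\hline
Visits per cell
&$T^{3/4}\sqrt{4\tilde d\log(1+T/(\tilde d\lambda))+1/\lambda}$
&$\min\{2\sqrt{NT},\,T/\sqrt\lambda\}\le2\sqrt2\,T^{3/4}$\\
\hline
Cell radius
&$2\sqrt2\,L_\phi\epsilon T/\sqrt\lambda$
&$2L_\phi\epsilon T/\sqrt\lambda$\\
\hline
Played pairs
&$\sqrt{2T\bar d\log(1+T/(\bar d\lambda))}$
&$\sqrt{2T\gamma_{T+1}}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The recurrence hypothesis of Yang and Ren makes the confidence width uniformly
small, and a single test function shows this. Their theorem for \MinWD{} then
follows from optimism and a sum over rounds, with no grouping of rounds, matching
of sequences, auxiliary operators or effective dimension.

\appendix

\section{Proofs Related to Reward Estimation}\label{app:est}

We use the following published inequality (\citealp[Corollary~3.5]{abbasi2012};
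\citealp[Theorem~1]{whitehouse2023}). Let $(\phi_t)$ be a predictable sequence in
a separable Hilbert space, and let $(n_t)$ be adapted and conditionally
$b$-sub-Gaussian. For $\lambda>0$ and $\delta\in(0,1)$, with probability at least
$1-\delta$, simultaneously for all $t\ge0$,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum_{i\le t}n_i\phi_i\Big\|_{\bV_t^{-1}}^2
\le b^2\big(\log\det(\bV_t/\lambda)-2\log\delta\big).
\end{equation}
Here $\bV_t=\lambda\bI+\sum_{i\le t}\phi_i\phi_i^\top$, and
$\det(\bV_t/\lambda)=\det(\bI+\bK_{t+1}/\lambda)$.

\subsection{Proof of Lemma~\ref{lem:conc}}

Let $\cE$ be the event \eqref{eq:selfnorm}. Substituting
$y_i=\ip{\theta}{\phi_i}+n_i$ gives
\[
\hat f_t(z)-f(z)
=\Big\langle\sum_{i<t}n_i\phi_i-\lambda\theta,\ \bV_{t-1}^{-1}\phi(z)\Big\rangle .
\]
Since $\|\lambda\theta\|_{\bV_{t-1}^{-1}}\le\sqrt\lambda B$, the Cauchy--Schwarz
inequality and \eqref{eq:selfnorm} yield $|\hat f_t(z)-f(z)|\le h_ts_t(z)$, which
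is \eqref{eq:sandwich}.\qed

\subsection{Proof of Lemma~\ref{lem:played}}

By \eqref{eq:kernel}, the Schur complement of $\bI+\bK_t/\lambda$ in
$\bI+\bK_{t+1}/\lambda$ is $1+s_t^2(z_t)$. Hence
$\gamma_{t+1}-\gamma_t=\log(1+s_t^2(z_t))$, and $h_t$ is nondecreasing. We have
$s_t^2\le1/\lambda\le1$, and $u\le2\log(1+u)$ on $[0,1]$. Therefore
$\sum_{t\le T}s_t^2(z_t)\le2\gamma_{T+1}$, and Cauchy--Schwarz gives the first
bound. The $\bar d$ nonzero eigenvalues of $\bK_{T+1}$ sum to at most $T$, so
concavity of the logarithm gives the second.\qed

\section{Proofs Related to \MaxMin}

\subsection{Proof of Theorem~\ref{thm:maxmin} and Corollary~\ref{cor:maxmin}}

By \eqref{eq:sandwich}, the inclusion $x_t\in\cB_t$ and the choice of $a_t$,
\[
f(z_t)+2h_ts_t(z_t)\ge U_t(z_t)\ge\max_{a}\min_{x\in\cB_t}U_t(x,a)\ge MF_t .
\]
Summing and applying Lemma~\ref{lem:played} proves the theorem. The corollary
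follows because $r(z_t)\le\overline{MR}_t+MF_t-f(z_t)$.\qed

\section{Proofs Related to \MinWD}\label{app:minwd}

\subsection{Proof of Lemma~\ref{lem:round}}

By \eqref{eq:sandwich}, every $z\in\Phi$ satisfies
$r(z)-2h_ts_t(z)\le D_t(z)\le r(z)+2h_t\bar s_t$. Using $x_t\in\cB_t$ and the
choice of $a_t$, we obtain
\[
r(z_t)-2h_ts_t(z_t)\le D_t(z_t)\le\min_{a}\max_{x\in\cB_t}D_t(x,a)
\le MR_t+2h_t\bar s_t .\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:width}}

Fix $z\in\Phi$, and put $s=s_t(z)$ and $u=s-2L_\phi\epsilon/\sqrt\lambda$. We may
assume $u>0$. The vector $g=\bV_{t-1}^{-1}\phi(z)/s$ satisfies
\[
\ip{g}{\phi(z)}=s,\qquad
\lambda\|g\|^2+\sum_{i<t}\ip{g}{\phi_i}^2=\ip{g}{\bV_{t-1}g}=1 .
\]
The first identity gives $\|g\|\ge s\ge u$, and the second gives
$\|g\|\le1/\sqrt\lambda$. A cell containing $z$ contains at least $m_t$ earlier
pairs $z_i$. Each lies within $2\epsilon$ of $z$, so
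$\ip{g}{\phi_i}\ge s-2L_\phi\epsilon\|g\|\ge u$. The second identity now gives
$(\lambda+m_t)u^2\le1$, as required.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\lambda+m_t\ge1+m_t\ge t/N$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,
\[
\sum_{t=1}^T\frac1{\sqrt{\lambda+m_t}}
\le\min\Big\{2\sqrt{NT},\frac T{\sqrt\lambda}\Big\}.
\]
Sum Lemma~\ref{lem:round} over $t$, use $h_t\le h_T$, and apply
Proposition~\ref{prop:width} to $\bar s_t$ and Lemma~\ref{lem:played} to
$s_t(z_t)$. This gives $R_T\le\sum_tMR_t+G_T$.

For \eqref{eq:orig} we compare term by term. The second terms differ by a factor
of $\sqrt2$, and the third are compared in Lemma~\ref{lem:played}. For the first,
put $v=T/\lambda$. Since $N\le2\sqrt T$,
\[
\min\{4NT,\,Tv\}\le4T^{3/2}\min\{2,v/4\}\le4T^{3/2}\log(1+v)
\le4T^{3/2}\,\tilde d\log(1+v/\tilde d).
\]
The middle step holds by concavity on $[0,8]$ and $\log9>2$, and the last is
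Bernoulli's inequality. Taking square roots completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:main}}

Since $x_t\in\cB_t$, we have $f(z_t)+r(z_t)=\max_af(x_t,a)\ge MF_t$. Sum over $t$
and apply Theorem~\ref{thm:main}.\qed

\section{Small Regularization}\label{app:small}

This appendix is not needed above. It concerns $0<\lambda<1$, which the original
proof does not cover: the inequality $\sum_ts_t^2(z_t)\le2\gamma_{T+1}$ can fail
for small $\lambda$, already at $T=1$.

Lemma~\ref{lem:conc}, Lemma~\ref{lem:round} and Proposition~\ref{prop:width} hold
for every $\lambda>0$. For $\lambda<1$ we have $\lambda+m_t\ge\lambda t/N$, and
$u\le(1+u)\log(1+u)\le(2/\lambda)\log(1+u)$ on $[0,1/\lambda]$. So
$R_T\le\sum_tMR_t+G_T$ holds for every $T$ once $N$ and $\gamma_{T+1}$ in
\eqref{eq:sharp} are replaced by $N/\lambda$ and $\gamma_{T+1}/\lambda$.

The original constants also hold for $\lambda<1$ when $T$ is large in terms of
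$\lambda,L_\phi,\kappa$ and $d$. At the scale \eqref{eq:scale} we eventually have
$4L_\phi\epsilon\le\sqrt\lambda$. Proposition~\ref{prop:width} then gives
$\bar s_t\le1$ for $t>4N$, so the proof of Lemma~\ref{lem:played} yields
\[
\sum_{t=1}^Ts_t(z_t)\le\frac{4N}{\sqrt\lambda}+\sqrt{2T\gamma_{T+1}} .
\]
Finally, $2\sqrt{NT/\lambda}+4N/\sqrt\lambda=O(T^{3/4})$ is eventually smaller
than $T^{3/4}\sqrt{4\log(1+T/\lambda)}$. Hence $R_T-\sum_tMR_t$ is at most the
right side of \eqref{eq:orig}. We do not claim those exact constants when
$\lambda<1$ and $T$ is small.

\end{document}
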